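\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Complete monotonicity in the Erlang queue]{On Complete Monotonicity in the Erlang Queue with Multiple Arrivals and its Time-changed Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the Erlang queue with $k$ phases and batches of at most $l$ customers, started empty and time-changed by an inverse $\alpha$-stable subordinator, has the complete monotonicity properties of a birth-death queue. Its zero state probability is completely monotone for every choice of rates if and only if $\alpha\le 1/2+1/(kl+1)$. The same bound governs the Bernstein property of its mean queue length. For single arrivals, we find the critical index of the zero state probability at each load. The busy period has a completely monotone density for every choice of rates if and only if $kl\alpha\le1$, and it never has one if $k\alpha>1$. If $k\alpha\le1$ and either $\alpha\le1/2$ or $\alpha=1$, it has one exactly from a critical load onwards. In contrast, for $k=1$ and each $\alpha\in(1/2,1)$, there are batch size distributions for which the property is lost and regained any prescribed number of times as the load increases within the stable range.
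\end{abstract}

\maketitle

\section{Introduction}
In the Erlang queue, each customer passes through $k$ exponential phases of service. Its transient behaviour was studied by Luchak (1958) and Griffiths {\it et al.} (2006). Pote and Kataria (2025a) let the customers arrive in batches of sizes $1,2,\dots,l$, according to the generalized counting process of Di Crescenzo {\it et al.} (2016). They called this model the Erlang queue with multiple arrivals.

Queues time-changed by an inverse $\alpha$-stable subordinator were considered by Cahoy {\it et al.} (2015) for $k=l=1$, by Ascione {\it et al.} (2020) for $l=1$, and by Pote and Kataria (2025a) in general. For other time changes, see Pote and Kataria (2025b) and Dhillon and Kataria (2025). For the stable time change, the state probabilities and the mean queue length are known as multiple series of three-parameter Mittag-Leffler functions. These series reveal little about the shape of their sums.

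In a birth-death queue, the zero state probability and the busy period density are completely monotone, that is, they are mixtures of exponentials (see Karlin and McGregor (1957)). Keilson (1978) showed that the busy period density of an $M/G/1$ queue is completely monotone whenever the service time density is. For the service time of a batch in our model, this hypothesis holds only if $k=l=1$. Complete monotonicity of a single Mittag-Leffler term was studied by Capelas de Oliveira {\it et al.} (2011) and Mainardi and Garrappa (2015). Their condition shows that a time-changed Erlang service time has a completely monotone density if $k\alpha\le1$. However, it cannot be applied termwise to the series for the zero state probability, in which all terms but the first vanish at $t=0$.

In this paper, we ask when the phases and the batches are hidden, in the sense that these quantities are nevertheless mixtures of exponentials. We have not found this question in the literature.

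In Section \ref{sec2}, we treat the queue without time change. Its busy-idle process has the law of that of a birth-death queue if and only if $k=1$ and the load is at least a critical value. The analytic criterion behind this is known in free probability (see Chistyakov and G\"otze (2011) and Remark \ref{free}).

Section \ref{sec3} contains the main results, which concern the time-changed queue. We show that $1/2+1/(kl+1)$ is the largest index $\alpha$ for which, at all rates, the zero state probability is completely monotone. It is also the largest for which, at all rates, the mean queue length is a Bernstein function. For $l=1$, we obtain the critical index of the zero state probability at each load, and it equals $1/2+1/(k+1)$ throughout the stable range. For the busy period, the sharp bound at all rates is $1/(kl)$, and we give a formula for the critical load when $\alpha\le\min\{1/2,1/k\}$. Finally, we show that for $k=1$ and $1/2<\alpha<1$ a critical load need not exist.

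\section{Erlang queue with multiple arrivals}\label{sec2}
Batches of size $m=1,2,\dots,l$ arrive with rates $\lambda_m>0$, and each customer requires $k$ phases of rate $k\mu$. Let $\mathcal L(t)$ be the number of phases in the system at time $t$, with $\mathcal L(0)=0$, and let $p_0(t)=\Pr(\mathcal L(t)=0)$. We write
\begin{equation*}
\lambda=\sum_{m=1}^l\lambda_m,\quad c_m=\frac{\lambda_m}{\lambda},\quad C(x)=\sum_{m=1}^lc_mx^m,\quad \eta=\frac{\lambda}{k\mu},\quad \rho=k\eta C'(1).
\end{equation*}
Here, $\rho$ is the load (traffic intensity). Let $B$ be the length of the first busy period, which may be infinite if $\rho>1$. By its density we mean the density on $(0,\infty)$. Multiplying all the rates by a constant only rescales time, so we take $k\mu=1$ in all transforms and proofs.

In intermediate steps, we allow $C$ to be any {\it batch polynomial}, that is, a polynomial with non-negative coefficients such that $C(0)=0$ and $C(1)=1$. For $\re w>0$, Rouch\'e's theorem shows that
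\begin{equation}\label{root}
1-(1+\eta+w)x+\eta xC(x^k)=0
\end{equation}
has exactly one root $\theta(w)$ in $|x|\le1$. The Laplace transform of $p_0$ is $\theta/(1-\theta)$, and that of the time needed to empty the system from $a$ phases is $\theta^a$ (see Pote and Kataria (2025a), Section 2). Let
\begin{equation*}
G(s)=C((1+s)^{-k}),\qquad \psi(s)=s-\eta(1-G(s)),\qquad \Phi(w)=\frac1{\theta(w)}-1.
\end{equation*}
Then $\psi(\Phi(w))=w$. With $b(w)=\mathbb E(e^{-wB})$, we have
\begin{equation}\label{basic}
\tilde p_0(w)=\frac1{\Phi(w)},\qquad b(w)=G(\Phi(w)),\qquad \Phi(w)=w+\eta(1-b(w)).
\end{equation}
The following consequences of \eqref{root} will be used.
\begin{itemize}
\item[(F1)] For $\re w>0$, $\Phi(w)$ is the only root of $\psi(s)=w$ with $\re s\ge0$.
\item[(F2)] $\theta$ is holomorphic at $\infty$, where $\theta(w)\sim1/w$. So, $b(w)\sim c_1w^{-k}$ if $c_1>0$.
\item[(F3)] For fixed $w>0$, $\theta(w)\in(0,1)$ depends continuously on $\eta$ and on $C$, in the uniform norm on $[0,1]$.
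\end{itemize}
Here, (F2) follows from the inverse function theorem at $x=0$, and (F3) from the uniqueness of the root.

A function $f$ on $(0,\infty)$ is completely monotone if $(-1)^nf^{(n)}\ge0$ for all $n\geq0$. A non-negative function with a completely monotone derivative is a Bernstein function. A Stieltjes function is a finite function on $(0,\infty)$ of the form $a+\int_{[0,\infty)}(z+x)^{-1}\sigma(\mathrm dx)$, where $a\ge0$ and $\sigma$ is a positive measure. We need the following facts (see Schilling {\it et al.} (2012), Chapters 1, 2, 6 and 7).
\begin{itemize}
\item[(S1)] A function $f\ge0$ on $(0,\infty)$ is Stieltjes if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\im f(z)\le0$ for $\im z>0$.
\item[(S2)] A finite pointwise limit of Stieltjes functions is Stieltjes.
\item[(S3)] A Stieltjes function $f\not\equiv0$ has no zeros, $zf(z)$ is non-decreasing on $(0,\infty)$, and $-\arg z\le\arg f(z)\le0$ for $\im z>0$. If $zf(z)\to1$ as $z\to+\infty$, then $\im(1/f(z))\ge\im z$ for $\im z>0$.
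\item[(S4)] A measure on $(0,\infty)$ with finite Laplace transform has a completely monotone density if and only if this transform is Stieltjes.
\end{itemize}
For a real polynomial $P$, let
\begin{equation*}
h_P(x)=\frac{P(x)-P(\bar x)}{x-\bar x},\qquad\text{so that}\qquad \im P(x)=h_P(x)\im x .
\end{equation*}
It is a real polynomial in $\re x$ and $\im x$, and it equals $P'(x)$ for real $x$.

\subsection{Birth-death representation}
Let $H(x)=|x|^2h_C(x)$. For $r>0$, let $\Omega_r$ be the component of $\{x:\im x<0,\ H(x)<r\}$ that contains a small half-disc centred at $0$. Put
\begin{equation*}
\kappa=\sup\{r>0:\Omega_r\text{ is bounded}\}.
\end{equation*}
As $H(x)\sim c_1|x|^2$ at $0$, we have $\kappa>0$. If $l=1$, then $\kappa=\infty$. If $l\ge2$, then $H$ is bounded above on the ray $\arg x=-3\pi/(2l)$, and so $\kappa<\infty$.

\begin{theorem}\label{bd}
The following are equivalent:
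\begin{itemize}
\item[(i)] $B$ has a completely monotone density;
\item[(ii)] $p_0$ is completely monotone;
\item[(iii)] there is a birth-death process $\{X(t)\}_{t\ge0}$ on $\{0,1,2,\dots\}$, with bounded rates and $X(0)=0$, such that the indicators of $\{X(t)=0\}$ and $\{\mathcal L(t)=0\}$, $t\ge0$, have the same finite-dimensional distributions;
\item[(iv)] $k=1$ and $\lambda/\mu\ge1/\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
If $b$ is Stieltjes, then \eqref{basic} gives $\im\Phi(w)\ge\im w$ in the upper half-plane $\mathbb C^+$, so $1/\Phi$ is Stieltjes. Conversely, if $1/\Phi$ is Stieltjes, the same inequality holds by (S3), and so $b$ is Stieltjes. Thus, (i) and (ii) are equivalent.

Suppose that (ii) holds, and write $p_0(t)=\int e^{-xt}\varrho(\mathrm dx)$, where $\varrho$ is a probability measure on $[0,\infty)$. Its support is compact by (F2). The support is also infinite. Otherwise $\Phi$ would be rational, which is impossible because $\psi\circ\Phi$ is the identity and $\psi$ has degree $kl+1\ge2$. So, $\tilde p_0$ has a Stieltjes continued fraction
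\begin{equation*}
\tilde p_0(w)=1\big/\big(w+\beta_0/(1+\delta_1/(w+\beta_1/(1+\cdots)))\big)
\end{equation*}
with all $\beta_n,\delta_n>0$. These numbers are bounded, since the $\beta_n+\delta_n$, with $\delta_0=0$, are the diagonal entries of the Jacobi matrix of $\varrho$. Hence, $p_0(t)=\Pr(X(t)=0)$ for the process with birth rates $\beta_n$ and death rates $\delta_n$ (see Karlin and McGregor (1957)). By the Markov property, both processes are at $0$ at the times $0=t_0<t_1<\dots<t_n$ with probability $\prod_jp_0(t_j-t_{j-1})$. Now (iii) follows by inclusion-exclusion. Conversely, (iii) implies (ii) by the Karlin-McGregor representation.

If $k\ge2$, then $wb(w)\to0$ as $w\to\infty$, and (i) fails by (S3). Let $k=1$, $\Omega=\Omega_{1/\eta}$ and $W(x)=\psi(1/x-1)$. Then
\begin{equation}\label{imW}
\im W(x)=-\im x\,\frac{1-\eta H(x)}{|x|^2}.
\end{equation}
So, $W(\Omega)\subset\mathbb C^+$ and $W$ is real on $\partial\Omega\setminus\{0\}$. We claim that (ii) holds if and only if $\Omega$ is bounded.

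If $\Omega$ is bounded, then $W:\Omega\to\mathbb C^+$ is proper. Large values are taken only near the simple pole $0$, so this map has degree one. Its inverse continues $\theta$ to $\mathbb C^+$ with $\im\theta<0$. Thus, $\theta/(1-\theta)$ is Stieltjes, by reflection and (S1).

If (ii) holds, then $\theta=1/(1+\Phi)$ is holomorphic in $\mathbb C^+$ with $\im\theta<0$. From \eqref{imW} and connectedness, $\theta(\mathbb C^+)\subset\Omega$. So, $\theta(W(x))=x$ on an open subset of $\Omega$, and hence on $\Omega$. If $x_n\to\infty$ in $\Omega$, then $W(x_n)\to\infty$, and (F2) gives the contradiction $x_n=\theta(W(x_n))\to0$. This proves the claim.

As $\Omega_r$ increases with $r$, (ii) holds for $\eta>1/\kappa$ and fails for $\eta<1/\kappa$. If $\kappa<\infty$, it holds for $\eta=1/\kappa$ by (F3) and (S2).
\end{proof}

\begin{remark}
For $l=2$, we have $H(x)\ge r^2(c_1-2c_2r)$ on $|x|=r$, with equality at $x=-r$. Maximizing over $r$ gives $\kappa=c_1^3/(27c_2^2)$. So, for $k=1$ the queue is busy and idle exactly like a birth-death queue if and only if
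\begin{equation*}
\lambda_1^3\ge27\lambda_2^2\mu .
\end{equation*}
This is compatible with $\rho<1$ if and only if $c_2<1/7$.
\end{remark}

\begin{remark}\label{free}
For $k=1$, the equation $W(\theta(w))=w$ says that $\theta$ is a formal Cauchy transform with free cumulants $-1-\eta,\eta c_1,\dots,\eta c_l,0,0,\dots$. Thus, the claim in the above proof is a form of Theorem 2.2 of Chistyakov and G\"otze (2011), who attribute the constant $27$ to Lehner. The existence of a threshold can also be deduced from Bercovici and Voiculescu (1995) and Nica and Speicher (1996). For a related link between first passage times and free convolution, see Kuznetsov (2018).
\end{remark}

\section{Time-changed Erlang queue with multiple arrivals}\label{sec3}
For $0<\alpha<1$, let $\{D_\alpha(t)\}_{t\ge0}$ be a stable subordinator that is independent of the queue, with $\mathbb E(e^{-zD_\alpha(t)})=e^{-tz^\alpha}$. Let $\{Y_\alpha(t)\}_{t\geq0}$ be its inverse, and let $D_1(t)=Y_1(t)=t$. For $\mathcal L^\alpha(t)=\mathcal L(Y_\alpha(t))$, we put $p_0^\alpha(t)=\Pr(\mathcal L^\alpha(t)=0)$ and $\mathcal M^\alpha(t)=\mathbb E(\mathcal L^\alpha(t))$. From Pote and Kataria (2025a), Section 3, we have
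\begin{equation}\label{lt}
\tilde p_0^\alpha(z)=\frac{z^{\alpha-1}}{\Phi(z^\alpha)},\qquad
z\tilde{\mathcal M}^\alpha(z)=\frac1{\Phi(z^\alpha)}+\frac{\rho-1}{z^\alpha}.
\end{equation}
By (S4), $p_0^\alpha$ is completely monotone if and only if the first of these functions is Stieltjes. Similarly, $\mathcal M^\alpha$ is a Bernstein function if and only if the second one is Stieltjes.

The map $z\mapsto z^\alpha$ sends $\mathbb C\setminus(-\infty,0]$ and $\mathbb C^+$ onto
\begin{equation*}
\Sigma_\alpha=\{w\neq0:|\arg w|<\pi\alpha\}\quad\text{and}\quad\Sigma_\alpha^+=\Sigma_\alpha\cap\mathbb C^+,
\end{equation*}
respectively. Suppose that $f$ is holomorphic in $\Sigma_\alpha$ and positive on $(0,\infty)$. On applying (S1) and (S3) to $f(z^\alpha)^{-1/\alpha}$, we see that
\begin{equation}\label{principle}
f(\Sigma_\alpha^+)\subset\Sigma_\alpha^+\quad\Longrightarrow\quad0<\arg f(w)\le\arg w,\ \ w\in\Sigma_\alpha^+.
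\end{equation}
The following two lemmas provide sectors that are preserved by $\Phi$.

\begin{lemma}\label{trig}
Let $n\ge1$ be an integer, $\gamma\in\mathbb R$, $d>0$ and
\begin{equation*}
\chi_n(\gamma)=\max_{j\in\mathbb Z}\cos\Big(\frac{2\pi j}{n+1}-\gamma\Big).
\end{equation*}
If $\re(e^{-i\gamma}u)\ge d$, then $\re(e^{-i\gamma}u^{-n})\le d^{-n}\chi_n(\gamma)^{n+1}$.
\end{lemma}
\begin{proof}
Write $u=re^{i(\gamma+y)}$, where $|y|<\pi/2$ and $r\ge d/\cos y$. Then
\begin{equation*}
\re(e^{-i\gamma}u^{-n})\le d^{-n}\max\{f(y),0\},\qquad f(y)=\cos^ny\,\cos(ny+(n+1)\gamma).
\end{equation*}
We have $f(\pm\pi/2)=0$ and $f'(y)=-n\cos^{n-1}y\,\sin((n+1)(y+\gamma))$. So, a positive maximum of $f$ is attained at some $y=j\pi/(n+1)-\gamma$, where $f(y)=(-1)^j\cos^{n+1}y$. Hence, $j$ is even. As $\chi_n(\gamma)\ge0$, the result follows.
\end{proof}

\begin{lemma}\label{half}
Let $0<\gamma<\pi/2$, $\beta=1/2+\gamma/\pi$, $d\ge\cos\gamma$ and
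\begin{equation*}
\Pi=\{w:\re(e^{-i\gamma}w)>0\},\qquad U=\{s:\re(e^{-i\gamma}(1+s))>d\}.
\end{equation*}
Suppose that $\re(e^{-i\gamma}G(s))\le A$ on $U$, where $d+\eta A\le(1+\eta)\cos\gamma$. Then $\Phi$ extends holomorphically to $\Sigma_\beta$. For $w\in\Pi$, $\Phi(w)$ is the only root of $\psi(s)=w$ in $U$. Moreover,
\begin{equation}\label{sector}
0<\arg\Phi(w)\le\arg w,\qquad w\in\Sigma_\beta^+,
\end{equation}
and $p_0^\alpha$ is completely monotone for all $\alpha\le\beta$.
\end{lemma}
\begin{proof}
For $w\in\Pi$, let $T(s)=w+\eta(1-G(s))$. This function is bounded on $U$, and
\begin{equation*}
\re(e^{-i\gamma}(1+T(s)))\ge d+\re(e^{-i\gamma}w),\qquad s\in U.
\end{equation*}
So, $T$ maps $U$ into a compact subset of $U$. By the Schwarz-Pick lemma, it has a unique fixed point, at which $|T'|<1$. Thus, $\psi(s)=w$ has exactly one root in $U$. As $\psi'=1-T'\ne0$ there, the root is holomorphic in $w$. It equals $\Phi(w)$ for large $w>0$, because then $\Phi(w)\in U$. Reflection in the real axis now extends $\Phi$ to $\Sigma_\beta$.

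Note that $U\subset\Pi$ and $\Pi\cap\mathbb C^+=\Sigma_\beta^+$. As $\psi$ is a real function, $\Phi$ takes no real value on $\Sigma_\beta^+$. Since $\Phi(w)-w$ is bounded, $\im\Phi>0$ there. Hence, $\Phi(\Sigma_\beta^+)\subset\Sigma_\beta^+$, and \eqref{principle} gives \eqref{sector}. Finally, for $\alpha\le\beta$ and $z\in\mathbb C^+$,
\begin{equation*}
\arg\tilde p_0^\alpha(z)=-(1-\alpha)\arg z-\arg\Phi(z^\alpha)\in[-\arg z,0),
\end{equation*}
so $\tilde p_0^\alpha$ is Stieltjes.
\end{proof}

First, we settle the case of single arrivals, that is, the fractional Erlang queue of Ascione {\it et al.} (2020).

\begin{theorem}\label{single}
Let $l=1$, $k\ge2$ and $\omega=e^{2\pi i/(k+1)}$. Then $p_0^\alpha$ is completely monotone if and only if $\alpha\le\alpha_k(\rho)$, where
\begin{equation*}
\alpha_k(\rho)=\begin{cases}
\dfrac12+\dfrac1{k+1},&\rho\le1,\\[2ex]
\dfrac1\pi\displaystyle\min_{1\le j\le k/2}\arg\big((k+1)\rho^{1/(k+1)}\omega^j-k-\rho\big),&\rho>1.
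\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
Here, $\rho=k\eta$. Let $R=\max\{1,\rho\}^{1/(k+1)}$ and
\begin{equation*}
w_j=\psi(R\omega^j-1)=(R+\eta R^{-k})\omega^j-(1+\eta).
\end{equation*}
We have $w_j=(1+\eta)(\omega^j-1)$ for $\rho\le1$, and $kw_j=(k+1)R\omega^j-k-\rho$ for $\rho>1$. In both cases,
\begin{equation*}
\pi\alpha_k(\rho)=\min_{1\le j\le k/2}\arg w_j.
\end{equation*}
Let $j_*$ attain this minimum, and put $\gamma=\pi\alpha_k(\rho)-\pi/2$.

By the inequality of arithmetic and geometric means, $R+\eta R^{-k}\le1+\eta$. So, $\re w_j\le0$ for all $j$, strictly if $w_j$ is not real. It follows that $0<\gamma<\pi/2$, and that $\re(e^{-i\gamma}w_j)\le0$ for all $j$, with equality for $j=j_*$. Therefore, $\chi=\chi_k(\gamma)$ satisfies
\begin{equation*}
\chi=\re(e^{-i\gamma}\omega^{j_*})\ge\cos\gamma,\qquad(R+\eta R^{-k})\chi=(1+\eta)\cos\gamma.
\end{equation*}
By Lemma \ref{trig}, the hypotheses of Lemma \ref{half} hold with $d=R\chi$ and $A=R^{-k}\chi$. This proves the sufficiency.

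Now, let $\alpha>\alpha_k(\rho)$, $s_*=R\omega^{j_*}-1$ and $w_*=\psi(s_*)\in\Sigma_\alpha^+$. We have $\psi'(s_*)=\max\{1-\rho,0\}$, and $\psi''(s_*)=(k+1)/(R\omega^{j_*})$ if $\rho\ge1$. For $\eps>0$, the point $s_\eps=s_*+\eps e^{i\gamma}$ lies in $U$, and
\begin{equation*}
\re(e^{-i\gamma}\psi(s_\eps))=\begin{cases}(1-\rho)\eps+O(\eps^2),&\rho<1,\\ (k+1)\chi\eps^2/(2R)+O(\eps^3),&\rho\ge1.\end{cases}
\end{equation*}
So, $\psi(s_\eps)\in\Pi$ for small $\eps$, and Lemma \ref{half} gives $\Phi(\psi(s_\eps))=s_\eps$. Consequently, if $\Phi$ extends holomorphically to $\Sigma_\alpha$, then $\Phi(\psi(s))=s$ near $s_*$. For $\rho\ge1$, this contradicts $\psi'(s_*)=0$, so that no such extension exists.

Suppose that $p_0^\alpha$ is completely monotone. By \eqref{lt} and (S3), $\Phi$ extends holomorphically to $\Sigma_\alpha$, and hence $\rho<1$. Also, $w/\Phi(w)=z\tilde p_0^\alpha(z)$, $w=z^\alpha$, has a non-negative imaginary part on $\Sigma_\alpha^+$. This function is not constant, so its imaginary part is positive there. But $w_*/\Phi(w_*)=w_*/s_*=1+\eta$ is real, a contradiction.
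\end{proof}

\begin{theorem}\label{universal}
For $k,l\ge1$ and $0<\alpha\le1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\alpha\le\alpha_0:=1/2+1/(kl+1)$;
\item[(ii)] $p_0^\alpha$ is completely monotone for all positive $\lambda_1,\dots,\lambda_l,\mu$;
\item[(iii)] $\mathcal M^\alpha$ is a Bernstein function for all positive $\lambda_1,\dots,\lambda_l,\mu$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i). By (S2), it suffices to consider $\alpha<\alpha_0$. Choose $0<\gamma<\pi/(kl+1)$ with $\alpha\le\beta=1/2+\gamma/\pi$. For $1\le n\le kl$, we have $\chi_n(\gamma)=\cos\gamma$. So, Lemma \ref{trig} with $d=\cos\gamma$ gives
\begin{equation}\label{cone}
\re\big(e^{-i\gamma}(1-(1+s)^{-n})\big)\ge0,\qquad s\in\Pi,\ 1\le n\le kl.
\end{equation}
Thus, Lemma \ref{half} applies with $d=A=\cos\gamma$ and $U=\Pi$. This proves \eqref{sector} and (ii).

If $\rho\ge1$, then (iii) follows at once from \eqref{lt} and \eqref{sector}. If $\rho<1$, write $z\tilde{\mathcal M}^\alpha(z)=J(z^\alpha)/z^\alpha$. Using $w=\psi(\Phi(w))$ and summing a geometric series, we get
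\begin{equation*}
J(w)=\frac w{\Phi(w)}-(1-\rho)=\eta\sum_{m=1}^lc_m\sum_{n=1}^{km}\big(1-(1+\Phi(w))^{-n}\big).
\end{equation*}
The first expression and \eqref{sector} give $\im J\ge0$ on $\Sigma_\beta^+$. The second one shows that $J>0$ on $(0,\infty)$ and, by \eqref{cone}, that $J(\Sigma_\beta^+)$ lies in the closure of $\Pi$. As $J$ is an open map, $J(\Sigma_\beta^+)\subset\Sigma_\beta^+$. By \eqref{principle}, $\im(J(w)/w)\le0$ on $\Sigma_\beta^+$, which proves (iii).

Conversely, let $\alpha>\alpha_0$, so that $kl\ge2$. Suppose that (ii) or (iii) holds. Take $\eta=1/(kl)$ and let $c_l\to1$. The limit of $\Phi$ belongs to the queue with single arrivals, $kl$ phases and $\rho=1$. By (F3) and (S2), one of $z^{\alpha-1}/\Phi(z^\alpha)$ and $1/\Phi(z^\alpha)$ is Stieltjes for this queue. In either case, $\Phi$ extends holomorphically to $\Sigma_\alpha$. This was excluded in the proof of Theorem \ref{single}.
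\end{proof}

\begin{remark}
For $\alpha\le1/2$, part (ii) also follows from the known fact that Bernstein functions, such as $\Phi$, preserve sectors of the right half-plane (see Gomilko and Tomilov (2015), Proposition 3.2). The number $kl+1$ is the length of the longest simple cycle in the transition graph of $\{\mathcal L(t)\}_{t\ge0}$. The angle $\pi\alpha_0$ is the one in the eigenvalue bound of Kellogg and Stephens (1978) for non-negative matrices with this cycle length.
\end{remark}

\subsection{Time-changed busy period}
Let $B^\alpha$ be the length of the first busy period of $\{\mathcal L^\alpha(t)\}_{t\ge0}$. It is the increment of $D_\alpha$ over the first busy period of $\{\mathcal L(t)\}_{t\ge0}$, so that $\mathbb E(e^{-zB^\alpha})=b(z^\alpha)$. By (S1), (S4) and the open mapping theorem, $B^\alpha$ has a completely monotone density if and only if
\begin{equation}\label{crit}
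b\text{ extends holomorphically to }\Sigma_\alpha\text{ with }\im b<0\text{ on }\Sigma_\alpha^+.
\end{equation}

\begin{theorem}\label{busy}
Let $0<\alpha\le1$.
\begin{itemize}
\item[(i)] If $k\alpha>1$, then $B^\alpha$ does not have a completely monotone density.
\item[(ii)] Let $k\alpha\le1$ and $\alpha\le1/2$. Put $Z=\{s\in\Sigma_\alpha^+:G(s)\in\mathbb R\}$ and
\begin{equation*}
\eta_c=\sup_{s\in Z}\frac{\re s-\cot(\pi\alpha)\im s}{1-G(s)},
\end{equation*}
with $\eta_c=0$ if $Z$ is empty. Then $\eta_c<\infty$, and $B^\alpha$ has a completely monotone density if and only if $\lambda/(k\mu)\ge\eta_c$.
\item[(iii)] If $k=1$ and $\lambda/\mu\ge1/\kappa$, then $B^\alpha$ has a completely monotone density.
\item[(iv)] $B^\alpha$ has a completely monotone density for all positive $\lambda_1,\dots,\lambda_l,\mu$ if and only if $kl\alpha\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By (F2), $zb(z^\alpha)\to0$ as $z\to\infty$. So, $b(z^\alpha)$ is not Stieltjes, by (S3).

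(ii) For $s\in\Sigma_\alpha^+$, the point $x=(1+s)^{-k}$ satisfies $-\pi<\arg x<0$. Hence, $s\in Z$ if and only if $h_C(x)=0$. As $h_C(0)=c_1>0$ and $h_C(1)=C'(1)>0$, the set $Z$ is bounded and bounded away from $0$. Also, $|G(s)|\le(1+|s|^2)^{-1/2}$ for $\re s\ge0$. So, $1-G$ has a positive lower bound on $Z$, and $\eta_c<\infty$.

For $s\in Z$, we have $\im\psi(s)=\im s$. Thus, $\psi(s)\in\Sigma_\alpha^+$ if and only if
\begin{equation*}
\re s-\eta(1-G(s))>\cot(\pi\alpha)\im s.
\end{equation*}
If $\eta<\eta_c$, this happens for some $s\in Z$. Then $\Phi(\psi(s))=s$ by (F1), so $b(\psi(s))=G(s)$ is real, and \eqref{crit} fails.

If $\eta\ge\eta_c$, it happens for no $s\in Z$. For $w\in\Sigma_\alpha^+$, the proof of Theorem \ref{universal} gives $\Phi(w)\in\Sigma_\alpha^+$. As $\psi(\Phi(w))=w$, we get $\Phi(w)\notin Z$. So, $\im b$ has no zero in the connected set $\Sigma_\alpha^+$. By (F2), it is negative there, and \eqref{crit} holds.

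(iii) By Theorem \ref{bd}, \eqref{crit} holds for $\alpha=1$, and hence for every smaller $\alpha$.

(iv) If $kl=1$, we apply (iii) with $\kappa=\infty$. If $kl\ge2$ and $kl\alpha\le1$, then $\im(1+s)^{-km}<0$ for $s\in\Sigma_\alpha^+$ and $1\le m\le l$. So, $Z$ is empty and (ii) applies. Conversely, suppose that $b(z^\alpha)$ is Stieltjes for all rates. On letting $c_l\to1$, we obtain a Stieltjes function $\theta(z^\alpha)^{kl}\sim z^{-kl\alpha}$, and (S3) gives $kl\alpha\le1$.
\end{proof}

\begin{remark}
For $l=1$, the density of $B^\alpha$ is completely monotone if and only if $\alpha\le1/k$, whatever the load. For $1/k<\alpha\le1/2+1/(k+1)$, therefore, $p_0^\alpha$ is completely monotone and the busy period density is not. So, the equivalence of (i) and (ii) in Theorem \ref{bd} does not survive the time change.
\end{remark}

\begin{remark}
Let $k=l=2$ and $\alpha=1/2$. The infimum of $\re(1+s)^{-2}$ over the first quadrant is $-1/8$, and $h_C(x)=c_1+2c_2\re x$. Hence, $\eta_c>0$ if and only if $\lambda_2>4\lambda_1$.
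\end{remark}

\subsection{Absence of a critical load}
Theorems \ref{bd} and \ref{busy} give a critical load whenever $k\alpha\le1$, except when $k=1$ and $1/2<\alpha<1$. We now show that this exception is genuine.

\begin{theorem}\label{reentrant}
Let $k=1$, $1/2<\alpha<1$ and $N\ge1$. There exist an integer $l$, positive batch size probabilities $c_1,\dots,c_l$ and loads
\begin{equation*}
1>\rho_1>\rho_2>\dots>\rho_{2N+1}>0
\end{equation*}
such that, at load $\rho_j$, the density of $B^\alpha$ is completely monotone if and only if $j$ is odd.
\end{theorem}

We work with the variable $v=1/(1+w)$. Let
\begin{equation*}
\Lambda=\{0\}\cup\{1/(1+w):w\in\overline{\Sigma_\alpha}\},
\end{equation*}
which is compact, connected and symmetric about the real axis. For $k=1$, equation \eqref{root} reads $F(x)=v$, where
\begin{equation*}
F(x)=\frac x{1-\eta x(1-C(x))}.
\end{equation*}
Let $\Theta$ be the local inverse of $F$ at $0$, so that $\theta(w)=\Theta(1/(1+w))$ for large $w$. Here, we allow $\eta=0$, in which case $\Theta(v)=v$.

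We call the pair $(\eta,C)$ {\it regular} if $\Theta$ extends holomorphically to a neighbourhood of $\Lambda$, and we then put $K=\Theta(\Lambda)$. A regular pair is {\it good} if $h_C>0$ on $K$. A pair with $\eta>0$ is {\it bad} if \eqref{crit} fails.

A good pair with $\eta>0$ satisfies \eqref{crit}. Indeed, $\theta$ is then holomorphic in $\Sigma_\alpha$, and it takes no real value on $\Sigma_\alpha^+$ because $F$ is a real function. So, $\im\theta<0$ there by (F2), and $\im b=h_C(\theta)\im\theta<0$.

\begin{lemma}\label{stable}
Let $(\eta,C)$ be regular and $\eta_n\to\eta$. Let $C_n$ be batch polynomials that converge to $C$ locally uniformly in an open disc centred at $0$ and containing $K$. Then, for large $n$, the pair $(\eta_n,C_n)$ is regular, and $\Theta_n\to\Theta$ uniformly on a fixed neighbourhood of $\Lambda$. If $(\eta,C)$ is good, then so is $(\eta_n,C_n)$ for large $n$.
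\end{lemma}
\begin{proof}
As $F(\Theta(v))=v$, the denominator of $F$ has no zero on $K$. So, $F_n\circ\Theta$ converges to the identity uniformly on a neighbourhood of $\Lambda$. By Rouch\'e's theorem, for large $n$ it has a holomorphic right inverse $g_n$ on a fixed smaller neighbourhood, with $g_n(0)=0$ and $g_n(v)\to v$ uniformly. Then $\Theta_n=\Theta\circ g_n$. The last assertion holds because, by Cauchy's estimates, $h_{C_n}\to h_C$ locally uniformly in the disc.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reentrant}]
Let
\begin{equation*}
\gamma=\pi\alpha-\frac\pi2,\quad\tau=\tan\gamma,\quad R=\frac1{\cos\gamma},\quad x_0=Re^{-i\gamma}=1-i\tau,
\end{equation*}
and let $\Delta=\{x:|x|<R\}$. The distance from $-1$ to $\Sigma_\alpha$ is $\cos\gamma$. It follows that $\Lambda\subset\Delta\cup\{x_0,\bar x_0\}$. Moreover, $x_0/(1+iy)\in\Lambda$ for small real $y$, since these points correspond to the ray $\arg w=\pi\alpha$. Fix an infinite set $I$ of positive integers along which $e^{-in\gamma}\to1$.

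We call a batch polynomial $C$ {\it admissible} if $h_C>0$ on $\Lambda$ and
\begin{equation*}
C(x_0)=g_1-ig_2,\qquad\text{where }1<g_1<1+\tau g_2.
\end{equation*}
Such polynomials exist. Indeed, $\re x_0^m>1$ for large $m\in I$, and then $(1-\eps)x+\eps x^m$ is admissible for small $\eps>0$.

\smallskip
{\it Step 1. If $C$ is admissible, then for all small $\eta>0$ the pair $(\eta,C)$ is good and $K\subset\Delta$.}

The pair $(0,C)$ is good. By Lemma \ref{stable}, so is $(\eta,C)$ for small $\eta$, and $\Theta(v)\to v$ uniformly on $\Lambda$ as $\eta\to0$. We have
\begin{equation*}
\frac v{\Theta(v)}=1+\eta v\big(1-C(\Theta(v))\big),\qquad\re\big(x_0(1-C(x_0))\big)=1-g_1+\tau g_2>0.
\end{equation*}
So, for small $\eta>0$, we get $|\Theta(v)|<|v|\le R$ for all $v\in\Lambda$ in a fixed neighbourhood of $\{x_0,\bar x_0\}$. On the rest of $\Lambda$, we have $|\Theta|<R$ by the uniform convergence.

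\smallskip
{\it Step 2. If $C$ is admissible, there are batch polynomials $C_n$, $n\in I$, that converge to $C$ locally uniformly in $\Delta$ and have the following properties for each large $n$:
\begin{itemize}
\item[(a)] $C_n$ is a limit of admissible polynomials of the same degree;
\item[(b)] $(\eta,C_n)$ is bad for all sufficiently small $\eta>0$.
\end{itemize}}

The direction $-i$ lies between those of two consecutive powers of $x_0$. So, there is a polynomial $q$ with non-negative coefficients such that $q(x_0)=-i$. For $n\in I$, let
\begin{equation*}
P_n(x)=q(x)(x/R)^n,\qquad v_n=\frac{x_0}{1+i\pi/n}.
\end{equation*}
Then $P_n\to0$ and $h_{P_n}\to0$ locally uniformly in $\Delta$. Also, $P_n(x_0)\to-i$ and $P_n(v_n)\to i$. Let $a_n>0$ be the supremum of the interval of those $a\ge0$ for which $h_C+ah_{P_n}>0$ on $\Lambda$.

If $a>g_2$, then $\im(C+aP_n)(v_n)\to a-g_2>0$, whereas $v_n\in\Lambda$ and $\im v_n<0$ for large $n$. Hence, $\limsup a_n\le g_2$. By compactness and symmetry, $h_C+a_nh_{P_n}$ vanishes at some $\xi_n\in\Lambda$ with $\im\xi_n\le0$. As $h_C$ has a positive lower bound on $\Lambda$, we must have $|\xi_n|\to R$, that is, $\xi_n\to x_0$. Therefore,
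\begin{equation*}
a_n\im P_n(\xi_n)=-\im C(\xi_n)\to g_2,\qquad\limsup|P_n(\xi_n)|\le1.
\end{equation*}
As $g_2>0$, these relations force $a_n\to g_2$ and $P_n(\xi_n)\to i$.

Define the batch polynomials
\begin{equation*}
C_{n,a}=\frac{C+aP_n}{1+aP_n(1)},\qquad C_n=C_{n,a_n}.
\end{equation*}
Since $1\in\Delta$, we have $C_n\to C$ locally uniformly in $\Delta$. Further, $C_n(x_0)\to g_1-2ig_2$. So, for large $n$, the polynomial $C_{n,a}$ is admissible for all $a<a_n$ close to $a_n$. This proves (a).

Next, $C_n(\xi_n)$ is real and tends to $g_1>1$. Fix $n$ so large that $C_n(\xi_n)>1$ and $\im\xi_n<0$. The point $s_n=1/\xi_n-1$ lies in $\overline{\Sigma_\alpha}\cap\mathbb C^+$. So, for every $\eta>0$,
\begin{equation*}
w:=s_n+\eta(C_n(\xi_n)-1)\in\Sigma_\alpha^+,
\end{equation*}
and $F(\xi_n)=1/(1+w)$ for the pair $(\eta,C_n)$. As $\eta\to0$, the function $F$ tends to the identity uniformly near $\Lambda$. Also, by Lemma \ref{stable}, $\Theta$ is holomorphic on a fixed neighbourhood of $\Lambda$. Thus, for small $\eta$, the function $\Theta\circ F$ is holomorphic on a connected neighbourhood of $\Lambda$. It is the identity near $0$, and hence throughout. So, $\theta(w)=\xi_n$ and $b(w)=C_n(\xi_n)$ is real. This proves (b).

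\smallskip
{\it Step 3.} We show by induction on $N\ge0$ that there are an admissible $C$ and numbers $\eta_1>\dots>\eta_{2N+1}>0$ such that
\begin{itemize}
\item[($*$)] $\eta_1C'(1)<1$, the pair $(\eta_j,C)$ is good with $K\subset\Delta$ for odd $j$, and it is bad for even $j$.
\end{itemize}
For $N=0$, this follows from Step 1.

Condition ($*$) persists when $C$ is replaced by a batch polynomial that is sufficiently close to it in the topology of locally uniform convergence in $\Delta$. For odd $j$, this follows from Lemma \ref{stable}. For even $j$, it follows from (F3) and (S2), because $[0,1]\subset\Delta$.

So, given ($*$), we may replace $C$ by the polynomial $C_n$ of Step 2, with $n$ large. By (b), we can choose $\eta_{2N+2}<\eta_{2N+1}$ such that $(\eta_{2N+2},C_n)$ is bad. By (a), we can then replace $C_n$ by a nearby admissible polynomial and keep all of these properties. Step 1 now provides $\eta_{2N+3}<\eta_{2N+2}$, which completes the induction.

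Finally, let $l=\deg C$, and replace $C$ by $(1-\eps)C+\eps(x+x^2+\dots+x^l)/l$ with small $\eps>0$. This preserves ($*$) and makes every $c_m$ positive. On taking $\rho_j=\eta_jC'(1)$, we obtain the theorem.
\end{proof}

\begin{remark}
The proof gives no explicit bound on $l$. For a given batch size distribution with $k=1$ and $1/2<\alpha<1$, we do not describe the whole set of loads at which the density of $B^\alpha$ is completely monotone. It contains a half-line by Theorem \ref{busy}(iii), and by Theorem \ref{reentrant} there is no bound, uniform over batch size distributions, on the number of its components.
\end{remark}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Ascione, G., Leonenko, N. and Pirozzi, E. (2020). Fractional Erlang queues. {\it Stochastic Process. Appl.} {\bf 130}, 3249--3276.
\item Bercovici, H. and Voiculescu, D. (1995). Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. {\it Probab. Theory Related Fields} {\bf 103}, 215--222.
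\item Cahoy, D. O., Polito, F. and Phoha, V. (2015). Transient behavior of fractional queues and related processes. {\it Methodol. Comput. Appl. Probab.} {\bf 17}, 739--759.
\item Capelas de Oliveira, E., Mainardi, F. and Vaz Jr., J. (2011). Models based on Mittag-Leffler functions for anomalous relaxation in dielectrics. {\it Eur. Phys. J. Spec. Top.} {\bf 193}, 161--171.
\item Chistyakov, G. P. and G\"otze, F. (2011). Characterization problems for linear forms with free summands. arXiv:1110.1527.
\item Dhillon, M. and Kataria, K. K. (2025). Tempered Erlang queue with multiple arrivals. arXiv:2505.21804.
\item Di Crescenzo, A., Martinucci, B. and Meoli, A. (2016). A fractional counting process and its connection with the Poisson process. {\it ALEA Lat. Am. J. Probab. Math. Stat.} {\bf 13}, 291--307.
\item Gomilko, A. and Tomilov, Yu. (2015). On subordination of holomorphic semigroups. {\it Adv. Math.} {\bf 283}, 155--194. Numbering as in arXiv:1408.1417.
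\item Griffiths, J. D., Leonenko, G. M. and Williams, J. E. (2006). The transient solution to $M/E_k/1$ queue. {\it Oper. Res. Lett.} {\bf 34}, 349--354.
\item Karlin, S. and McGregor, J. L. (1957). The differential equations of birth-and-death processes, and the Stieltjes moment problem. {\it Trans. Amer. Math. Soc.} {\bf 85}, 489--546.
\item Keilson, J. (1978). Exponential spectra as a tool for the study of server-systems with several classes of customers. {\it J. Appl. Probab.} {\bf 15}, 162--170.
\item Kellogg, R. B. and Stephens, A. B. (1978). Complex eigenvalues of a non-negative matrix with a specified graph. {\it Linear Algebra Appl.} {\bf 20}, 179--187.
\item Kuznetsov, A. (2018). On free regular and Bondesson convolution semigroups. arXiv:1810.07044.
\item Luchak, G. (1958). The continuous time solution of the equations of the single channel queue with a general class of service-time distributions by the method of generating functions. {\it J. Roy. Statist. Soc. Ser. B} {\bf 20}, 176--181.
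\item Mainardi, F. and Garrappa, R. (2015). On complete monotonicity of the Prabhakar function and non-Debye relaxation in dielectrics. {\it J. Comput. Phys.} {\bf 293}, 70--80.
\item Nica, A. and Speicher, R. (1996). On the multiplication of free $N$-tuples of noncommutative random variables. {\it Amer. J. Math.} {\bf 118}, 799--837.
\item Pote, R. B. and Kataria, K. K. (2025a). On Erlang queue with multiple arrivals and its time-changed variant. arXiv:2501.08789.
\item Pote, R. B. and Kataria, K. K. (2025b). On mixed time-changed Erlang queue. arXiv:2505.06563.
\item Schilling, R. L., Song, R. and Vondra\v cek, Z. (2012). {\it Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, Berlin.
\end{list}}

\end{document}
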